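# SUCCESSIVE PROJECTION IN THE PRESENCE OF A DUALITY GAP

Claude

*Autonomous unpublished manuscript*

Bregman [1] solves a program by projecting successively onto its constraints, the constraints of its dual, and an inequality linking the two objectives. This note asks what that process computes when both programs are feasible but their optimal values differ. For conic programs in Hilbert space, split into the five sets given below, the residual after $n$ cycles is $O(n^{-1/4})$, and the exponent is sharp. For a semialgebraic or, more generally, definable cone in Euclidean space, the objective values converge to a number which we identify. For a linear program in $\ell^2$ they can oscillate across the whole gap.

We then turn the tolerance $\varepsilon$ of [1] into an unknown, constrained by a three-dimensional cone, after which the method finds both optimal values. In general this cone must depend on the program. For semialgebraic programs in Euclidean space the exponential cone always serves.

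Let $H$ be a real Hilbert space with distance $\rho$, and let $P_A$ denote the projection onto $A$. Let $K$ be a closed convex cone with dual $K^*=\{u:\langle x,u\rangle\ge0\ \text{for all }x\in K\}$. Let $V$ be a closed subspace, $b\in V^\perp$, $c\in V$. We write the two programs in the symmetric form of [2]:
$$p=\sup\{\langle c,x\rangle: x\in (b+V)\cap K\},\qquad d=\inf\{\langle b,u\rangle: u\in (V^\perp-c)\cap K^*\}.$$
**Both are assumed feasible throughout.** No regularity or attainment is assumed. For $t>0$ put
$$|x|_t^2=\|x\|^2+t\rho(x,K)^2,\qquad |u|_t^2=\|u\|^2+t\rho(u,K^*)^2 .$$
On $L=(b+V)\times(V^\perp-c)$ we have
$$\langle c,x\rangle-\langle b,u\rangle=-\langle x,u\rangle\le\|x\|\rho(u,K^*)+\|u\|\rho(x,K)\le t^{-1/2}|x|_t|u|_t. \tag{1}$$
The first inequality follows from $\langle P_Kx,P_{K^*}u\rangle\ge0$ and $\|P_Kx\|\le\|x\|$. In particular, $p\le d$ and both are finite.

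In $H\times H$ we project cyclically onto the five sets
$$x\in K;\quad u\in K^*;\quad x\in b+V;\quad u\in V^\perp-c;\quad \langle c,x\rangle\ge\langle b,u\rangle. \tag{2}$$
If $p<d$ they have no common point, so the theorems of [1] do not apply. Let $C=K\times K^*$, and let $M$ be the intersection of the last three sets. Since $(c,-b)$ is parallel to $L$, one cycle is the nonexpansive map $T=P_MP_C$. We may therefore suppose $z_0\in M$. Put
$$z_n=(x_n,u_n)=T^nz_0,\qquad \delta(z)=\rho(z,C),\qquad \delta_n=\delta(z_n).$$
Let $y(t)=(x(t),u(t))$ be the unique minimizer on $M$ of $|z|_t^2=\|z\|^2+t\delta(z)^2$, and let $E(t)=|y(t)|_t$.

Two lemmas will be used. The first is standard (cf. [3]).

**Lemma 1.** *We have $\delta_{n+1}\le\delta_n$, and for $y\in M$ and $m<n$,*
$$\|z_n-y\|^2+(n-m)\delta_n^2\le\|z_m-y\|^2+(n-m)\delta(y)^2 .$$

**Proof.** Let $a=P_Cz_n$. Then $\delta_{n+1}\le\|a-z_{n+1}\|\le\|a-z_n\|=\delta_n$. The projection inequalities for $M$ and $C$ give
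$$\delta_{n+1}^2+\|z_{n+1}-y\|^2\le\|a-y\|^2\le\|z_n-y\|^2-\delta_n^2+2\delta_n\delta(y)\le\|z_n-y\|^2+\delta(y)^2 .$$
Summing proves the lemma.

**Lemma 2.** *For every $\bar z=(\bar x,\bar u)\in L$ and $t\ge1$,*
$$E(t)\le 3|\bar z|_t+2\langle\bar x,\bar u\rangle_+^{1/2}\,t^{1/4}.$$

**Proof.** We use a Tikhonov regularization of the complementarity conditions. Put $\tau=t^{-1/2}$, and let $x'$ minimize on $b+V$ the strongly convex function
$$\tfrac12\tau\|\cdot\|^2+\tfrac12(\tau^{-1}-\tau)\rho(\cdot,K)^2-\langle c,\cdot\rangle .$$
Write $x'=x-\tau u$ with $x=P_Kx'$, so that $u\in K^*$ and $\langle x,u\rangle=0$. The gradient at $x'$ is $\tau x-u-c$, and it lies in $V^\perp$. Hence $u'=u-\tau x\in V^\perp-c$.

Let $w=(x,u)\in C$ and $z'=(x',u')$. Since $\langle x',u'\rangle=-\tau\|w\|^2$, we have $z'\in M$ by (1). Also $\|z'\|^2=(1+\tau^2)\|w\|^2$ and $\delta(z')\le\tau\|w\|$, so $E(t)\le\sqrt3\,\|w\|$. Expanding $\langle x'-\bar x,u'-\bar u\rangle=0$ gives
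$$\tau\|w\|^2=\langle\bar x,\bar u\rangle-\langle x,\bar u\rangle-\langle\bar x,u\rangle+\tau\langle w,\bar z\rangle\le\langle\bar x,\bar u\rangle_++\|w\|\bigl(\delta(\bar z)+\tau\|\bar z\|\bigr).$$
Thus $\|w\|\le\sqrt2\,|\bar z|_t+\langle\bar x,\bar u\rangle_+^{1/2}t^{1/4}$, and the lemma follows.

**1.** First let $H$ and $K$ be arbitrary.

**Theorem 1.** *All limit points of $\langle c,x_n\rangle$ and $\langle b,u_n\rangle$ lie in $[p,d]$, and*
$$\limsup n^{1/4}\delta_n\le2\sqrt{d-p},\qquad \limsup n^{-1/4}\|z_n\|\le4\sqrt{d-p}.$$

**Proof.** Applying Lemma 2 to feasible pairs with $\langle\bar x,\bar u\rangle$ close to $d-p$, we get
$$\limsup_{t\to\infty} t^{-1/4}E(t)\le2\sqrt{d-p}. \tag{3}$$
Lemma 1 with $m=0$ and $y=y(n)$ gives
$$\sqrt n\,\delta_n\le\|z_0\|+E(n),\qquad\|z_n\|\le\|z_0\|+2E(n). \tag{4}$$
This proves the estimates. Now apply (1) to $(x_n,\bar u)$ and $(\bar x,u_n)$, with $\bar x,\bar u$ feasible. Since $\delta_n\to0$, we obtain $\limsup\langle c,x_n\rangle\le d$ and $\liminf\langle b,u_n\rangle\ge p$. Finally, $\langle b,u_n\rangle\le\langle c,x_n\rangle$.

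**2.** Now let $H$ be Euclidean, and let $K$ be *definable* in an o-minimal structure on the real field [4]. This covers all semialgebraic cones, as well as products of these with power and exponential cones. We use two facts from [4]. First-order formulas in definable objects give definable objects. A definable real function on a half-line is eventually $C^2$ and monotone, and so has a finite or infinite limit. In particular, $y(t)$ is definable, and a bounded definable curve has a tail of finite length.

**Theorem 2.** *If $H$ is Euclidean and $K$ is definable, then $s^*=\lim_{t\to\infty}\langle c,x(t)\rangle$ exists, and for every starting point*
$$\langle c,x_n\rangle\to s^*,\qquad\langle b,u_n\rangle\to s^*.$$

**Proof.** By (3), $r(t)=\delta(y(t))\to0$. As in Theorem 1, all limit points of $\langle c,x(t)\rangle$ lie in $[p,d]$, so $s^*$ exists and lies there. If $p=d$, Theorem 1 finishes the proof. Let $p<d$.

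For this proof only, move the origin to $(b,-c)$. This point is orthogonal to $V\times V^\perp$, and both objectives vanish at it. Then $L$ becomes a subspace, $M$ a cone, and $C$ a product $C_1\times C_2$ of closed convex sets. The point $y(t)$ still minimizes $\|z\|^2+t\delta(z)^2$ on $M$. Since $M\cap C=\emptyset$ and $r\to0$, the function $R(t)=\|y(t)\|$ tends to infinity. Hence $R'>0$ for large $t$.

a) The optimality condition for $y=y(t)$ is
$$y/t+P_L(y-P_Cy)=\sigma(c,-b),\qquad\sigma\ge0,\qquad\sigma\bigl(\langle c,x(t)\rangle-\langle b,u(t)\rangle\bigr)=0.$$
It implies
$$Ty=P_M\bigl((1+1/t)y-\sigma(c,-b)\bigr)=(1+1/t)y. \tag{5}$$
Take $(x,u)\in L$. Let $\rho_x,\rho_u$ be the distances of $x,u$ from $C_1,C_2$, and let $r_x,r_u$ be those of $x(t),u(t)$. Pair the two components of the optimality condition with $x-x(t)$ and $u-u(t)$. By the projection inequality,
$$\begin{aligned}\sigma\langle c,x-x(t)\rangle&\le t^{-1}\langle x(t),x-x(t)\rangle+r_x(\rho_x-r_x),\\ \sigma\langle b,u(t)-u\rangle&\le t^{-1}\langle u(t),u-u(t)\rangle+r_u(\rho_u-r_u).\end{aligned}\tag{6}$$
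For a fixed feasible pair $\bar z$, their sum gives
$$\sigma\bigl(\langle b,\bar u\rangle-\langle c,\bar x\rangle\bigr)\ge r^2+(R^2-R\|\bar z\|)/t.$$
So for large $t$ we have $\sigma>0$, the two objectives have a common value $s(t)$ at $y(t)$, and
$$r^2+R^2/t=O(\sigma). \tag{7}$$

b) We compare the iterates with the curve $y(t)$, using a bounded-variation argument of the kind applied to nonexpansive maps in [5]. Fix a large $t_0$ and define $t_{n+1}>t_n$ by $R(t_{n+1})=(1+1/t_n)R(t_n)$. Then $t_n\to\infty$. Write $y_n,R_n,r_n,\sigma_n$ for the values at $t_n$. By (5),
$$\|z_{n+1}-y_{n+1}\|\le\|z_n-y_n\|+R_{n+1}\Bigl\|\frac{y_{n+1}}{R_{n+1}}-\frac{y_n}{R_n}\Bigr\|.$$
The curve $y/R$ has finite length on $[t_0,\infty)$, so Kronecker's lemma gives
$$\|z_n-y_n\|=o(R_n). \tag{8}$$
Since $R_n\to\infty$, this does not yet control the objectives. We must also compare the residuals.

c) The operator $I-T$ is monotone. With (5) and the Cauchy–Schwarz inequality this gives
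$$\bigl(R(t)-R(t')\bigr)\bigl(R(t)/t-R(t')/t'\bigr)\le0,$$
so $R/t$ is nonincreasing. Hence the increments $R_{k+1}-R_k=R_k/t_k$ are nonincreasing, and therefore $t_k\ge k$. For $n/2\le m<n$, the minimality of $y_m$ gives
$$r_m^2-r_n^2\le\frac{R_n^2-R_m^2}{t_m}\le\frac{2(n-m)R_n^2}{t_m^2}\le\frac{8(n-m)R_n^2}{n^2}.$$
By Lemma 1, $\delta_n^2\le r_m^2+\|z_m-y_m\|^2/(n-m)$. Take $n-m=\lfloor\theta n\rfloor$, use (8), and then let $\theta\downarrow0$. We obtain $\delta_n^2\le r_n^2+o(R_n^2/n)$.

Apply (6) to $z_n$ with $t=t_n$. The left sides have nonnegative sum, because $z_n\in M$. By (8),
$$S:=r_x(\rho_x-r_x)+r_u(\rho_u-r_u)\ge-o(R_n^2/t_n).$$
Since $t_n\ge n$,
$$(\rho_x-r_x)^2+(\rho_u-r_u)^2=\delta_n^2-r_n^2-2S=o(R_n^2/n).$$
Thus each right side of (6) is
$$o\bigl(R_n^2/t_n+r_nR_n/\sqrt n\bigr). \tag{9}$$

d) We show that $r_nR_n/\sqrt n=O(\sigma_n)$. The definable function $\eta=tR'/R$ takes values in $(0,1]$ for large $t$; let $\gamma$ be its limit. The limit of $t\eta'/\eta$ is zero, since a positive limit would make $\eta$ unbounded and a negative one would make $R$ bounded. Hence $(t\eta)'\sim\eta$, and eventually $\eta\ge t^{-1/2}$. From
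$$\int_{t_k}^{t_{k+1}}\eta\,\frac{dt}{t}=\log(1+1/t_k)$$
it follows first that $t_{k+1}/t_k\to1$, and then that $\int_{t_k}^{t_{k+1}}\eta\,dt\to1$. Therefore $n\sim t_n\eta(t_n)$.

If $\gamma>0$, then $r_nR_n/\sqrt n=O(r_n^2+R_n^2/t_n)$, and (7) applies. Let $\gamma=0$. The minimality of $y(t)$ gives $(r^2)'=-(R^2)'/t=-2\eta R^2/t^2$, while $(\eta R^2/t)'\sim-\eta R^2/t^2$. Both $r^2$ and $\eta R^2/t$ tend to zero by (3). By l'Hôpital's rule, $r^2\sim2\eta R^2/t$. So $r_nR_n/\sqrt n\sim\sqrt2R_n^2/t_n$, and (7) applies again.

Thus (9) is $o(\sigma_n)$. Dividing (6) by $\sigma_n$, we conclude that
$$s(t_n)-o(1)\le\langle b,u_n\rangle\le\langle c,x_n\rangle\le s(t_n)+o(1).$$

**3.** We now locate $s^*$ in the gap. Consider sequences $x^k\in b+V$ with $\rho_k=\rho(x^k,K)\to0$. Let $p_-$ be the supremum of $\limsup\langle c,x^k\rangle$ over those with $\|x^k\|\rho_k\to0$. Let $p_+$ be the supremum over those with $\|x^k\|\rho_k$ bounded. By (1),
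$$p\le p_-\le p_+\le d.$$
Without a restriction on the product one gets Duffin's asymptotic value [6].

Replacing $(b,c)$ by $(\lambda b,c/\lambda)$, $\lambda>0$, is only a change of units. It sends $(x,u)$ to $(\lambda x,u/\lambda)$ and preserves $p$, $d$ and $p_\pm$. Let $s^*(\lambda)$ be the limit produced by the method in these units.

**Theorem 3.** *Let $H$ be Euclidean and $K$ definable. Then $s^*(\lambda)$ is continuous and nonincreasing, with $s^*(0+)=p_+$ and $s^*(\infty)=p_-$. If $p_-<p_+$, then $\delta_n\asymp n^{-1/4}$ and $\|z_n\|\asymp n^{1/4}$. If $p_-=p_+$, then $\delta_n=o(n^{-1/4})$ and $\|z_n\|=o(n^{1/4})$.*

Thus the worst rate occurs exactly when the answer depends on the units.

**Proof.** By Theorem 1 we may assume $p<d$. Then $b,c\ne0$, since otherwise $p=d=0$. Put
$$\begin{aligned}f_t(s)&=t^{-1/4}\min\{|x|_t:x\in b+V,\ \langle c,x\rangle\ge s\},\\ g_t(s)&=t^{-1/4}\min\{|u|_t:u\in V^\perp-c,\ \langle b,u\rangle\le s\}.\end{aligned}$$
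These functions are convex; $f_t$ is nondecreasing and $g_t$ is nonincreasing. By definability they have pointwise limits $f,g$ in $[0,\infty]$ as $t\to\infty$.

For large $t$, the value $s_\lambda(t)$ from part a) above, taken in the new units, minimizes
$$F_t=\lambda^2f_t^2+\lambda^{-2}g_t^2.$$
It tends to $s^*(\lambda)$, and by (3),
$$\limsup F_t(s_\lambda(t))\le4(d-p). \tag{10}$$

We claim that
$$f(s)^2=\inf\bigl\{\liminf 2\|x^k\|\rho_k:\ x^k\in b+V,\ \langle c,x^k\rangle\ge s,\ \rho_k\to0\bigr\}. \tag{11}$$
If $f(s)<\infty$, the minimizers defining $f_t(s)$ satisfy $\rho(x,K)\to0$ and $2\|x\|\rho(x,K)\le f_t(s)^2$. Conversely, take a sequence as in (11). If some $\rho_k=0$, then $f(s)=0$. Otherwise $t=\|x^k\|^2/\rho_k^2$ tends to infinity, since $\|x^k\|\ge\|b\|$, and for this $t$ we have $f_t(s)^2\le2\|x^k\|\rho_k$. This proves (11). The analogous formula holds for $g$.

By (11), $f=0$ for $s<p_-$ and $f>0$ for $s>p_-$. Likewise $f<\infty$ for $s<p_+$ and $f=\infty$ for $s>p_+$.

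By (1), $f_t(s')g_t(s)\ge s'-s$. Hence $g=\infty$ for $s<p_-$, and $g>0$ for $s<p_+$. If $\lambda f(s)>2\sqrt{d-p}$, then (10) forces $s_\lambda(t)<s$ for large $t$, so $g(s)\le2\lambda\sqrt{d-p}$. Hence $g<\infty$ for $s>p_-$, and $g=0$ for $s>p_+$. Now (10) also gives $s^*(\lambda)\in[p_-,p_+]$.

Suppose $p_-=p_+$. For $\theta>0$ apply Lemma 2 to the minimizers defining $f_t(p_--\theta)$ and $g_t(p_++\theta)$. This gives $\limsup t^{-1/4}E(t)\le2\sqrt{2\theta}$. Since $\theta$ is arbitrary, (4) gives the stated rates.

Suppose $J=(p_-,p_+)$ is nonempty. On $J$ the functions $f,g$ are finite, positive and convex. Their right derivatives satisfy $f'>0>g'$, because $f$ vanishes to the left of $p_-$ and $g$ to the right of $p_+$. So $\varphi=-gg'/(ff')$ is positive and strictly decreasing on $J$.

On $J$, the limit of $F_t$ is nonincreasing to the left of $s^*(\lambda)$ and nondecreasing to the right. That is, $\varphi\ge\lambda^4$ on the left and $\varphi\le\lambda^4$ on the right. Hence $s^*(\lambda)$ is the generalized inverse of $\varphi$ at $\lambda^4$, and it has the stated properties.

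Finally fix $s\in J$. For each $n$, either $\langle c,x_n\rangle\ge s$ or $\langle b,u_n\rangle\le s$. With $t=\|z_n\|^2/\delta_n^2\to\infty$,
$$2\|z_n\|\delta_n=t^{-1/2}|z_n|_t^2\ge\min\{f_t(s),g_t(s)\}^2.$$
So $\|z_n\|\delta_n$ stays away from zero, and Theorem 1 gives both exact orders.

**4.** For infinite programs, [1] relaxes the last inequality of (2) by a fixed $\varepsilon>0$. We instead make $\varepsilon$ an unknown and impose $\varepsilon=0$ in a very degenerate way. The construction does not use duality, so we state it for arbitrary sets.

Let $A_i$, $i\in I$, be closed convex sets in a Hilbert space, with nonempty intersection $A$. Let $\ell$ be a continuous affine function with $\mu=\inf_A\ell\ge0$. Let $h:(0,\infty)\to\mathbb R$ be convex and nonincreasing, with $h(\tau)\to\infty$ and $h(2\tau)/h(\tau)\to1$ as $\tau\to0$. Define the closed convex cone
$$Q=\operatorname{cl}\{(\varepsilon,\xi,\zeta):\ \varepsilon>0,\ \zeta>0,\ \xi\ge\varepsilon h(\zeta/\varepsilon)\}.$$
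For $h=-\log$ this is the exponential cone. In the variables $w=(z,\varepsilon,\xi,\zeta)$ consider the sets
$$z\in A_i\ \ (i\in I);\qquad(\varepsilon,\xi,\zeta)\in Q;\qquad\zeta=0;\qquad\ell(z)\le\varepsilon. \tag{12}$$
The two middle conditions together force $\varepsilon=0$. Let $D(w)$ be the supremum of the distances from $w$ to the sets (12).

We allow either of the first two rules of [1]. Under the cyclic rule there are $q<\infty$ sets in (12), taken in any fixed order, and $w_n=(z_n,\varepsilon_n,\xi_n,\zeta_n)$ is the point after $n$ cycles. Under the other rule $w_{n+1}$ is the projection of $w_n$ onto a most distant set, assumed to exist, and we put $q=1$.

Let $D_n=\min_{k\le n}D(w_k)$, and call $n$ *regular* if $D(w_n)\le2D_n$. The function $h$ must grow slowly enough that
$$\tau_k\to0+,\quad\sup_i\rho(z^k,A_i)\le\tau_k,\quad\|z^k\|=O(h(\tau_k))\quad\Longrightarrow\quad\liminf\ell(z^k)\ge\mu. \tag{13}$$

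**Theorem 4.** *We have $D_n\to0$. If (13) holds, then $\varepsilon_n\to\mu$ and $\ell(z_n)\to\mu$ along the regular indices. For any $A_i$ and $\ell$ as above, some $h$ satisfies (13). For finitely many semialgebraic sets in Euclidean space, $h=-\log$ always does.*

**Proof.** A step of length $a$ from $w$ to $w'$ satisfies, for every $y$,
$$\|w'-y\|^2\le\|w-y\|^2-a^2+2aD(y). \tag{14}$$
The $q$ steps from $w_k$ to $w_{k+1}$ have total length at least $D(w_k)$. Hence
$$\|w_{k+1}-y\|^2\le\|w_k-y\|^2-\frac{D(w_k)^2}{2q}\qquad\text{if}\quad D(y)\le\frac{D(w_k)}{4q}. \tag{15}$$
Every set in (12) is preserved by increasing $\xi$, so $\xi_n$ is nondecreasing.

Suppose $D(w)\le\tau$ and $\varepsilon\ge a>0$. Comparing $w$ with a point within $2\tau$ of the set whose closure is $Q$, we get $\xi\ge(a-2\tau)h(6\tau/a)-2\tau$ for small $\tau$. Thus
$$D(w)\le\tau\to0,\quad\varepsilon\ge a>0\quad\Longrightarrow\quad\liminf\xi/h(\tau)\ge a. \tag{16}$$

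If some $D_n=0$, the process stops at a point with $\varepsilon=\ell(z)=\mu=0$. Otherwise fix $\Delta>\mu$ and $\bar z\in A$ with $\ell(\bar z)\le\Delta$. Put
$$\Lambda_n=\Delta\,h\bigl(D_n/(4q\Delta)\bigr),\qquad v_n=(\bar z,\Delta,\Lambda_n,0),\qquad a_n=\|w_n-v_n\|^2.$$
The sequence $\Lambda_n$ is nondecreasing, and $D(v_n)\le D_n/(4q)$. So (15) holds with $y=v_n$ for all $k\le n$, and
$$a_n+nD_n^2/(2q)\le\|w_0-v_n\|^2.$$
If $D_n$ had a positive limit, the right side would be bounded, which is impossible. Hence $D_n\to0$, $\Lambda_n\sim\Delta h(D_n)$ and $\|w_n\|=O(h(D_n))$.

Along regular indices $\ell(z_n)\le\varepsilon_n+o(1)$, and (13) gives $\liminf\ell(z_n)\ge\mu$. If $\mu>0$, then (16) yields
$$\liminf\xi_n/h(D_n)\ge\mu \tag{17}$$
along regular indices. This extends to all $n$, since $D_n=D(w_k)$ for some regular $k\le n$, and $\xi_n\ge\xi_k$. If $\mu=0$, then (17) follows from $\xi_n\ge\xi_0$.

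By (15), $\|w_{n+1}-v_n\|^2\le a_n$. Together with (17) this gives
$$a_{n+1}-a_n\le(\Lambda_{n+1}-\Lambda_n)(\Lambda_{n+1}+\Lambda_n-2\xi_{n+1})\le\bigl(1-\mu/\Delta+o(1)\bigr)(\Lambda_{n+1}^2-\Lambda_n^2).$$
Summing, and using $\xi_n\le\Lambda_n+\sqrt{a_n}$, we obtain
$$\limsup\xi_n/h(D_n)\le\Delta+\sqrt{\Delta(\Delta-\mu)}.$$
Let $\Delta\downarrow\mu$. By (16), $\limsup\varepsilon_n\le\mu$ along regular indices. Both limits follow.

We next construct $h$. By weak compactness there are $\theta_j>0$, with $\theta_{j+1}\le\theta_j/2$, such that $\|z\|\le j^2$ and $\sup_i\rho(z,A_i)\le\theta_j$ imply $\ell(z)\ge\mu-1/j$. Take
$$h(\tau)=\sum_{j\ge1}(1-\tau/\theta_j)_+.$$
This function is convex, nonincreasing and unbounded, and $h(\tau)-h(2\tau)\le2$. Since $h\le j$ on $(\theta_{j+1},\theta_j]$, it satisfies (13).

In the semialgebraic case take $s<\mu$ with $\{\ell\le s\}$ nonempty. The minimum of $\max_i\rho(z,A_i)$ over $\|z\|\le R$, $\ell(z)\le s$, is a positive semialgebraic function of large $R$. It therefore eventually exceeds $R^{-N}$ for some $N$. For $R=O(\log(1/\tau))$ and small $\tau$ it cannot be at most $\tau$. This proves (13) for $h=-\log$.

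**Corollary.** *Let the $A_i$ be the first four sets of (2), let $\ell=\langle b,u\rangle-\langle c,x\rangle$, and let $h$ satisfy (13). Project cyclically, first onto the three cones, then onto the three affine sets, and last onto the half-space. Then along the whole sequence*
$$\langle c,x_n\rangle\to p,\qquad\langle b,u_n\rangle\to d,\qquad\varepsilon_n\to d-p.$$

**Proof.** Here $\mu=d-p$. As in Lemma 1, the distance from $w_n$ to $K\times K^*\times Q$ is nonincreasing for $n\ge1$. It lies between $D(w_n)$ and $\sqrt3D(w_n)$, so all large $n$ are regular. Apply (13) to $(x_n,\bar u)$ and $(\bar x,u_n)$, with $\bar x,\bar u$ feasible and nearly optimal. This gives $\limsup\langle c,x_n\rangle\le p$ and $\liminf\langle b,u_n\rangle\ge d$. By Theorem 4, the difference of the objectives tends to $d-p$, and the assertion follows.

**Remark 1.** The rate of Theorem 1 also holds for the best iterate when the most distant of the sets (2) is chosen at each step. Indeed, (14) with $y=y(n)$ and $\delta(y)$ in place of $D(y)$ bounds the sum of the first $n$ squared steps by $O(\sqrt n)$. We have not proved Theorems 2 and 3 for that rule or for other splittings of the constraints.

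**Remark 2.** That $\delta_n\to0$, without a rate, already follows from asymptotic duality [6] and the theory of alternating projections [7]. Ji, Dudík, Schapire and Telgarsky [8] compared unbounded gradient descent with its regularization path. Their results concern the direction of the iterates, as does (8), and the estimate of $a_n$ in Theorem 4 is akin to their argument. The objective values here are of lower order than the iterates, which is why parts c) and d) are needed.

We turn to three applications.

**I. Semidefinite programming.** Theorems 1–3 apply to every feasible pair of semidefinite programs. By the Corollary, one fixed exponential cone makes the method return both optimal values of any such pair, without facial reduction. We claim no rate for this convergence.

Here is an example in the manner of Ramana [9]. Let $H=\mathbb R^4$, $K=K'\times\mathbb R_+$, $b=(\frac12,0,0,\frac12)$, $c=(\frac12,0,0,-\frac12)$, and $V=\{(a,\beta,0,-a)\}$. The points of $L$ are
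$$x=(\alpha,\beta,0,1-\alpha),\qquad u=(\alpha'-1,0,\beta',\alpha').$$
After adding $\frac12$ to each, the objectives are $\alpha$ and $\alpha'$.

Take $K'=\{(\alpha,\beta,\omega):\beta,\omega\ge0,\ \alpha^2\le2\beta\omega\}$, which is isometric to the cone of positive semidefinite $2\times2$ matrices. Then $p=0$ and $d=1$. The distance from $(\alpha,\beta,0)$ to $K'$ is $\frac12(\sqrt{\beta^2+2\alpha^2}-\beta)$. So (11) gives $f(s)=s$, and likewise $g(s)=1-s$, on $(0,1)$. Therefore
$$s^*(\lambda)=\frac1{1+\lambda^4},\qquad\delta_n\asymp n^{-1/4},\qquad\|z_n\|\asymp n^{1/4}.$$
Both exponents in Theorem 1 are thus sharp.

Take instead $K'=\{\beta,\omega\ge0,\ |\alpha|\le\beta^\theta\omega^{1-\theta}\}$, with rational $\theta\in(0,1)$. The point $u=(0,0,0,1)$ is dual feasible, and $(1,\beta,0,0)$ lies within $\beta^{-\theta/(1-\theta)}$ of $K$. So again $p=0$ and $d=1$, and for $\theta>\frac12$ we have $p_-=1$. For $\theta<\frac12$ we have $p_+=0$, because $\alpha\le\rho+(|\beta|+\rho)^\theta\rho^{1-\theta}$ with $\rho=\rho(x,K)$. In every choice of units, the method (2) returns $d$ in the first case and $p$ in the second.

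The closest earlier work is that of Tsuchiya, Lourenço, Muramatsu and Okuno [10]. They proved that the modified objective values of two infeasible interior-point methods for semidefinite programs converge to a point of the gap, which depends on the initial iterate. They also allow weakly infeasible programs, which we exclude. In [11] they showed that the limiting values of their perturbed programs fill the gap when both singularity degrees are one, and need not otherwise. Theorems 2 and 3 concern a first-order method, cover all definable cones, and give the attainable interval for each feasible pair. For Douglas–Rachford splitting, Ryu, Liu and Yin [12] analysed the objective values when $p=d$, and studied positive gaps by experiment.

**II. Convex programming without dual variables.** Suppose $\langle c,x\rangle$ is to be maximized over $\bigcap A_i\ne\emptyset$, and some upper bound $U$ for the supremum is known. Apply Theorem 4 with $\ell=U-\langle c,x\rangle$ and $h$ satisfying (13). Along regular indices the residuals tend to zero and $\langle c,x_n\rangle$ tends to the supremum, whether or not it is attained.

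The projection onto $\ell\le\varepsilon$ adds a nonnegative multiple $\sigma c$ to $x$. This is the step of Bulavskii's method as described in [1], where the selection of $\sigma$ is named as the obstacle. Later schemes, such as [13], prescribe a vanishing sequence of steps. Here the projections generate the steps themselves, at the cost of three scalar unknowns.

**III. Infinite programs.** Adding slack variables brings the $L^2$ programs of [1] to the present form, with $K$ the positive cone. When $p=d$, Theorem 1 shows that the process (2) needs no tolerance: the values converge to the optimum and $\delta_n=o(n^{-1/4})$, even if neither optimum is attained.

When $p<d$ the values need not converge. The following program is a weighted gap example of the Duffin–Karlovitz type [14]. Choose integers $N_1\ge2$, $N_{k+1}\ge N_k^4$. Let $K$ be the positive cone of $\mathbb R^3\times\ell^2$, and maximize $\alpha$ over the points of $K$ in the plane
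$$x=\Bigl(\alpha,\ \beta,\ 1-\alpha,\ \bigl(N_k^{-1/2}(\beta/N_k-\alpha)\bigr)_{k\ge1}\Bigr).$$
As before, both objectives are shifted by a common constant. Clearly $p=0$. The third coordinate vector $\bar u$ is dual feasible with value $1$. The point $x^k$ with $\alpha=1$, $\beta=N_k$ satisfies
$$\|x^k\|=O(N_k),\qquad\rho(x^k,K)\le2N_{k+1}^{-1/2}\le2N_k^{-2}.$$
Hence $d=1$ by (1).

For $n=N_k^3$, Theorem 1 gives
$$\alpha_n\le\|z_n\|/N_k+2N_k^{1/2}\delta_n=O(N_k^{-1/4}).$$
For $n=N_k^6$, Theorem 1 and (1), applied to $(x^k,u_n)$, give $\alpha_n\ge1-O(N_k^{-1/2})$. Since $\|z_{n+1}-z_n\|\le\delta_n\to0$, the limit points of $\alpha_n$ fill the whole gap $[0,1]$, from every starting point.

The same estimates hold in the four-dimensional setting of Application I with
$$K'=\{(\alpha,\beta,\omega):\ \beta,\omega\ge0,\ \alpha\le\beta/N_k+N_k^{1/2}\omega\ \text{ for all }k\}.$$
So definability cannot be omitted from Theorem 2.

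This family also shows that no single $h$ serves in Theorem 4 for all programs. Given $h$, choose the $N_k$ so that $N_k=o(h(N_{k+1}^{-1/2}))$. Let $n$ be the first index with $D(w_n)<8qN_{k+1}^{-1/2}$; it is regular. Inequality (15) with $y=(x^k,\bar u,0,0,0)$ gives $\xi_n=O(N_k)$. By (16), $\limsup\varepsilon_n\le0$ along these indices, although $d-p=1$.
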